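\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lend}{\mathsf{e}}
\newcommand{\ts}{\mathsf{S}}
\newcommand{\tend}{\mathsf{E}}
\newcommand{\test}{\mathsf{test}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\Half}{Half}
\DeclareMathOperator{\Equal}{Equal}
\DeclareMathOperator{\Pay}{Pay}
\DeclareMathOperator{\depth}{depth}

\begin{document}

\title{Scheduling Network Maintenance Jobs with Storage: Universality of a Single Storage Node and the Limits of Time Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
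\maketitle

\begin{abstract}
We study the problem of timing maintenance jobs on the arcs of a network so that as much flow as possible passes through it. Boland, Kalinowski and Kaur showed that integer start times suffice when flow cannot be stored, and asked which times have to be considered when it can. We prove that one fixed network, in which eighteen identical arcs feed a store that is drained by a single arc, exactly simulates every dynamic program with four bounded state variables and rational piecewise linear costs. As a consequence, no polynomial time rule can list candidate start times that include an optimal one, unless $\mathrm{P}=\mathrm{NP}$. If the jobs recur periodically, the optimal long-run throughput can be transcendental, with the start times of one job dense in its time window in every optimal schedule. It is undecidable whether a given time grid is exact, and also whether the outbound arc can be fully utilized. A grid of mesh $1/k$ always has error $O(1/k)$, and we give a single instance on which this order is attained for all $k$.
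\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a capacitated network whose arcs have to be shut for maintenance. Each job must run without interruption between its release date and its deadline, some nodes can store a limited amount of flow, and the start times are to be chosen so as to maximize the amount sent from the source to the sink.

The problem comes from capacity planning for a coal export chain. Without storage it was introduced in~\cite{BKWZ}, where it is shown to be strongly NP-hard with one transshipment node and an unbounded number of arcs. Further complexity and approximation results are given in~\cite{Abed,BKKK}. Storage was added by Boland, Kalinowski and Kaur~\cite{BKK}. For integer data they prove that integer start times are optimal without storage and that rational ones are optimal with storage, and they give an instance in which a job must start at time $3/2$. They ask which start times need to be considered, and whether optimality can be established without considering the whole continuum. They also leave open how the bounds from a discretization depend on its granularity and regularity.

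These questions matter because leading exact methods for continuous time problems refine a discretization until upper and lower bounds meet~\cite{BHMS}. Storage is a known obstacle for such methods~\cite{LBS,VK}. One might still hope that it only makes the right discretization finer, and that a list of jobs repeated every year has an optimal schedule that eventually repeats too, as in discrete models of periodic maintenance~\cite{KKMR}. We show that the obstacle is of a different kind: a single store allows the start times of the jobs to carry out arbitrary computations.

It is classical that piecewise affine maps can simulate Turing machines~\cite{KCG,Moore}. The closest results that we know of concern hybrid automata~\cite{HKPV} and timed automata with a bounded energy level~\cite{BFLMS}. For the latter, the existence of an infinite run is undecidable in general, but decidable for a cyclically repeated path at the end of which all clocks are reset (see~\cite{Bacci}). The undecidability proofs for automata encode a machine in a control graph with guards and clock resets. A maintenance instance has none of these. Every job must be done, every combination of start times is feasible, and jobs interact only through the throughput. Our main task is to build a computation from this interaction, and to do so without changing optimal values.

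Let $\net$ be the network $s\to v\to t$ with $18$ parallel arcs of capacity $2$ from $s$ to $v$, storage capacity $224$ at $v$, and one arc of capacity $1$ from $v$ to $t$. Our contributions are as follows.
\begin{enumerate}
\item We show that maintenance scheduling on $\net$ exactly simulates piecewise linear dynamic programs. The states are start times of designated jobs, and the lost throughput is proportional to the cost (Theorem~\ref{thm:simulation}).
\item For a finite horizon, the problem is strongly NP-hard on the fixed network $\net$, although its restriction to any fixed grid can be solved in time polynomial in the horizon. Unless $\mathrm P=\mathrm{NP}$, no discretization computable in such time, regular or not, is guaranteed to contain an optimal start time of even one specified job (Theorem~\ref{thm:finite}).
\item We give a periodically repeated job list on $\net$ whose optimal long-run throughput is transcendental. In every optimal schedule the start times of one job are dense in its range of feasible start times. Restricting start times to a grid of mesh $1/k$ loses $\Theta(1/k)$, which matches the general upper bound (Theorem~\ref{thm:transcendental}).
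\item For periodic job lists on $\net$ it is undecidable whether the outbound arc can be fully utilized in the long run, and whether a given grid is exact. Even when an exact grid exists, its fineness has no computable bound (Theorem~\ref{thm:undecidable}).
\item None of this happens if the capacity of the outbound arc of $\net$ is changed from $1$ to $2$. Integer start times are then optimal in spite of the storage (Proposition~\ref{prop:equal}).
\end{enumerate}

\section{Problem formulation}\label{sec:problem}

A network has a source $s$, a sink $t$, arc capacities $u_a$ that bound flow rates, and a set $W$ of storage nodes with capacities $u_v$. Transit times are zero. A job $j$ has an arc $a(j)$, a release date $r_j$, a deadline $d_j$ and a processing time $p_j\geqslant1$. All data are integers. A \emph{schedule} $\vect t$ specifies start times $t_j\in[r_j,d_j-p_j]$, and arc $a(j)$ is shut during $[t_j,t_j+p_j)$. A job with $r_j=d_j-p_j$ is \emph{fixed}.

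An arc may have several jobs, provided that their windows $[r_j,d_j)$ are disjoint. Subdividing arcs gives an equivalent instance with at most one job per arc, as in the formulation of~\cite{BKK}. When we speak of a fixed network we mean the network before subdivision.

Let $\val_T(\vect t)$ be the maximum amount of flow that can be sent from $s$ to $t$ during $[0,T]$, with all stores empty at times $0$ and $T$. This is a maximum flow value in the time-expanded network whose layers are the intervals between consecutive starts and completions. Refining the layers does not change it. In a \emph{finite instance} all windows lie in $[0,T]$, and we put
\[
\varphi^*=\max_{\vect t}\val_T(\vect t),\qquad
\varphi_k=\max\{\val_T(\vect t)\ :\ t_j\in\tfrac1k\ints\text{ for all }j\}.
\]

To model regular preventive maintenance we also consider \emph{periodic instances}. These consist of a finite job list and an integer period $P$. For $n=0,1,2,\ldots$, each job has an $n$-th recurrence, whose window is shifted by $nP$, and again the windows on each arc must be disjoint. Every recurrence gets its own start time. We put
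\[
\rho(\vect t)=\limsup_{T\to\infty}\frac{\val_T(\vect t)}{T},\qquad
\rho^*=\sup_{\vect t}\rho(\vect t),
\]
and we let $\rho_k$ be the supremum over schedules with start times in $\frac1k\ints$. A schedule is \emph{periodic} if, for some $q\geqslant 1$ and all $n$, recurrence $n+q$ of each job starts exactly $qP$ later than recurrence $n$. Changing the initial or final stock, or the outages in an interval of bounded length, changes $\val_T$ by $O(1)$, so such boundary effects do not influence $\rho$.

\subsection{An illustrative example}\label{subsec:example}

Take a network of the same shape as $\net$, with three inbound arcs and a store of capacity $4$ that is currently, at time $0$, full. Let $a,a',y\in[-1,1]$. Jobs in progress on the first two arcs end at times $6+a$ and $6+a'$. The third arc reopens at time $2$, and a long job starts on it at time $3+y$. Up to time $6+\min\{a,a'\}$, the amount available to the outbound arc is $4+2(1+y)$. So this arc can be kept busy until then if and only if
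\[
y\geqslant\tfrac12\min\{a,a'\}.
\]
Since processing times are fixed, the number $y$ reappears when the long job ends, and it can then be the input of another such operation. Thus a job in progress remembers a real number, and the store does arithmetic on these numbers.

\section{Bounds from regular discretizations}\label{sec:bounds}

We first record what can be achieved on a grid. The arguments for the following proposition are standard.

\begin{proposition}\label{prop:grid}
Let $U=\sum_ju_{a(j)}$, where the sum is over the job list.
\begin{enumerate}
\item[(a)] We have $\varphi_k\leqslant\varphi^*\leqslant\varphi_k+U/k$ and $\rho_k\leqslant\rho^*\leqslant\rho_k+U/(kP)$.
\item[(b)] On a fixed network with fixed capacities, $\varphi_k$ can be computed in time polynomial in $k$ and $T$. For every periodic instance, $\rho_k$ is rational, computable, and attained by a periodic schedule.
\end{enumerate}
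\end{proposition}
\begin{proof}
Rounding $t_j$ down to the grid removes at most $u_{a(j)}/k$ units of capacity from the time-expanded network. This gives (a).

For a schedule on the grid, use layers of length $1/k$. By flow integrality there is a maximum flow with all storage levels in $\frac1k\ints$. Form a digraph whose vertices record a grid time, the storage levels, and the start times of the jobs whose windows contain that time. There is at most one such job per arc. Join consistent vertices at consecutive grid times if the layer between them admits a flow with the given storage levels, and use the maximum net flow out of $s$ in that layer as the weight. Then $\varphi_k$ is the value of a longest path problem in an acyclic digraph of polynomial size.

In the periodic case we identify vertices that differ by a time shift of $P$, and obtain a finite digraph. Its cycles give periodic schedules, and every walk splits into cycles and a path of bounded length. Hence $\rho_k$ is $k$ times the maximum cycle mean, and $\val_T\leqslant\rho_kT+O(1)$ uniformly over all schedules on the grid.
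\end{proof}

In particular, $\rho^*$ can be approximated to any desired accuracy. In the next two cases no approximation is needed. The finite horizon statement for $W=\varnothing$ is~\cite[Proposition~1]{BKK}.

\begin{proposition}\label{prop:equal}
Suppose that $W=\varnothing$, or that there is an integer $u$ that divides all capacities and such that every job that is not fixed lies on an arc of capacity $u$ leaving $s$. Then $\varphi^*=\varphi_1$ and $\rho^*=\rho_1$.
\end{proposition}
\begin{proof}
In the second case, take a schedule for a finite instance and write $t_j=i_j+\theta_j$ with $i_j\in\ints$ and $0\leqslant\theta_j<1$. Form the time-expanded network with unit layers, and merge the copies of $s$. If $\theta_j>0$, then the layers beginning at $i_j$ and $i_j+p_j$ lie in the window of $j$, and $a(j)$ can carry $u\theta_j$ and $u(1-\theta_j)$ in them. Replace these two copies of $a(j)$ by a new node, with an arc from $s$ and with arcs to the two copies of the head of $a(j)$, all of capacity $u$. Every other arc copy is open or shut throughout its layer.

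Any flow for the schedule, aggregated over the layers, is feasible in the new network. This network has a maximum flow in multiples of $u$, which uses at most one arc out of each new node. Start job $j$ at $i_j+1$ if the arc to the earlier layer is used, and at $i_j$ otherwise. The maximum flow is feasible for this integer schedule, so $\varphi^*=\varphi_1$.

For a periodic instance, in either case, apply the finite result to the jobs with windows in $[0,T]$. By the last estimate in the preceding proof, every schedule has $\val_T\leqslant\rho_1T+O(1)$.
\end{proof}

\section{Simulating dynamic programs}\label{sec:simulation}

From now on the network is $\net$. Put $R=16$ and $M=7R$, so that the storage capacity is $2M$. The outbound arc has no jobs. The inbound arcs are numbered $0,\ldots,17$, and we call arcs $1,\ldots,17$ \emph{registers}.

\subsection{Programs}\label{subsec:programs}

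A \emph{program} is a sequence of instructions, each of which starts a job on a free register or ends running jobs. Jobs may be running at its beginning and at its end. Each job has a \emph{range}, which is an interval with integer endpoints. On register $17$ the range is $[-R,R]$. On the other registers it is $[-1,1]$, unless we specify one of $\{-1\}$, $\{0\}$, $\{1\}$. An \emph{assignment} chooses for each job an \emph{offset} in its range, and we use the same letter for a job and its offset.

Let $\sigma_i$ be twice the sum of the offsets of the jobs running just before instruction $i$. Thus $|\sigma_i|\leqslant4R$. There are four kinds of instructions, two of which have a \emph{residual} $h_i$:
\begin{center}
\begin{tabular}{@{}lll@{}}\toprule
instruction & meaning & residual\\ \midrule
$\ls(a)$ & loose start of job $a$ & \\
$\lend(a)$ & loose end of job $a$ & \\
$\ts(a)$ & tight start of job $a$ & $h_i=\sigma_i+a$\\
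$\tend(J)$ & tight end of a set $J$ of one or two jobs & $h_i=\sigma_i-\min J$\\ \bottomrule
\end{tabular}
\end{center}
A \emph{profile} for an assignment consists of a real number $g_i$ for each instruction, such that $g_i\geqslant h_i$ at tight starts and $g_i\leqslant h_i$ at tight ends. The \emph{cost} of the assignment is the minimum variation $\sum_i|g_{i+1}-g_i|$ of a profile. The cost of a concatenation of programs is at least the sum of their costs. Moreover, if the cost is $\omega$, then
\begin{equation}\label{eq:pair}
h_i-h_{i'}\leqslant\omega\qquad\text{for every tight start $i$ and every tight end $i'$.}
\end{equation}
A profile is \emph{realizable} if it has values in $[0,1]$, begins and ends with $0$, and has $g_i>g_{i-1}$ only when instruction $i$ is a start. An assignment is \emph{clean} if the zero sequence is a profile.

We turn a program with no jobs running at its beginning or end into a finite instance. Instruction $i$ gets a time slot $[\tau_i-H_i,\tau_i+H_i]$, where $H_i=M$ if it is tight and $H_i=2R$ if it is loose. The slots are consecutive and fill $[M,T-M]$. A job with range $[l,l']$ that is started by instruction $i$ and ended by instruction $i'$ gets
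\[
r=\tau_i+l,\qquad d=\tau_{i'}+l',\qquad p=\tau_{i'}-\tau_i.
\]
With offset $a$ it runs from $\tau_i+a$ to $\tau_{i'}+a$, so assignments correspond to schedules. We reserve the interval $[\tau_i-R,\tau_{i'}+R]$ on its register, and shut every register by fixed jobs outside its reserved intervals. Arc $0$ is shut by fixed jobs except during $[0,M]$ and during the intervals
\begin{align*}
&[\tau_i-H_i,\ \tau_i-R] &&\text{if instruction $i$ is a start,}\\
&[\tau_i+R,\ \tau_i+H_i-(|J|-1)R] &&\text{if instruction $i$ ends the set $J$.}
\end{align*}

\begin{lemma}\label{lem:instance}
If an assignment has cost $\omega$, then its schedule satisfies $\val_T\leqslant T-\omega/2$. If it has a realizable profile of variation $\omega'$, then $\val_T\geqslant T-\omega'/2$.
\end{lemma}
\begin{proof}
Let $F(\tau)$ be the total inbound capacity available during $[0,\tau]$, minus $\tau$. We check by induction that $F=M+\sigma_i$ at the beginning of slot $i$. This holds for the first slot.

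Suppose instruction $i$ starts $a$. Within its slot, exactly one inbound arc is open until $\tau_i+a$, and none afterwards. So $F$ rises with slope $1$ to the peak $M+H_i+\sigma_i+a$, and then falls to $M+\sigma_i+2a=M+\sigma_{i+1}$.

Suppose instruction $i$ ends $J$. No inbound arc is open until $\tau_i+\min J$, so $F$ falls to the trough $M-H_i+\sigma_i-\min J$. It then rises, except that for $|J|=2$ it falls during the last $R$ time units. The total open time of the inbound arcs in the slot is
\[
\sum_{a\in J}(R-a)+H_i-|J|R=H_i-\sum_{a\in J}a,
\]
so the slot ends with $F=M+\sigma_{i+1}$. This completes the induction and shows that $F(T)=0$. For tight instructions the peak is $2M+h_i$ and the trough is $h_i$.

Consider a flow with storage level $L(\tau)$, and let $G=F-L$. The derivative of $G$ is the unused inbound capacity minus the unused outbound capacity. So the total unused capacity is at least the variation of $G$. Since $F(T)=0$, each side has total capacity $T$, and the value of the flow is $T$ minus half the total unused capacity. At the peak of a tight start, $L\leqslant2M$ gives $G\geqslant h_i$. At the trough of a tight end, $L\geqslant0$ gives $G\leqslant h_i$. The values of $G$ at the peaks and troughs therefore form a profile, which proves the first claim.

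Conversely, take a realizable profile. Let $G$ move linearly from $g_{i-1}$ to $g_i$ during the first time unit of slot $i$, with $g_0=0$, and keep it constant at all other times. We obtain an increase by reducing the flow on arc $0$, which is then open, and a decrease by reducing the outbound flow. All other capacity is used in full, so the unused capacity is $\omega'$.

It remains to check that $0\leqslant F-G\leqslant2M$. In a loose slot the peak or trough is $M\pm2R+(\sigma_i+\sigma_{i+1})/2$. Hence $|F-M|\leqslant6R$ throughout loose slots, and the same holds during the first time unit of any slot. Also $F\geqslant M-4R$ in the slot of a tight start, and $F\leqslant M+5R$ in the slot of a tight end. As $M=7R$ and $0\leqslant G\leqslant1$, only the peaks and troughs of tight slots remain. There the required inequalities are those defining a profile.
\end{proof}

Now suppose that the same registers are busy at the beginning and at the end of a program, and that the program ends all jobs running at its beginning. Repeating its slots indefinitely gives a periodic instance, where $P$ is the total length of the slots. After the first period the arcs are open exactly as described above. The proof applies once a constant is added to $F$, and $F$ is bounded. So both bounds of Lemma~\ref{lem:instance} hold for $n$ repetitions and $T=nP$, up to an additive $O(1)$.

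\subsection{Four gadgets}\label{subsec:gadgets}

Let $\test$ stand for $\ts(o)\,\tend(o)$, where $o$ is a new job with range $\{0\}$. Both of its residuals equal the current value of $\sigma$. Our gadgets are
\begin{align*}
\Sum(J;J')&:\quad \test\ \ \lend(a)\text{ for all }a\in J\ \ \ \ls(b)\text{ for all }b\in J'\ \ \test,\\
\Half(J;y)&:\quad \test\ \ \ls(y)\ \ \tend(J),\\
\Equal(a,a';b,b')&:\quad \test\ \ \ls(y)\ \ \ts(b)\ \ \tend(a)\ \ \ts(b')\ \ \tend(a')\ \ \lend(y)\ \ \test,\\
\Pay(a)&:\quad \test\ \ \ts(b)\ \ \tend(a)\ \ \lend(b).
\end{align*}
In addition, each gadget begins with $\ls(z)$ and finishes with $\lend(z)$, for a new job $z$ on register $17$. Jobs that both start and end in a gadget are \emph{internal}.

\begin{lemma}\label{lem:gadgets}
Let $\omega$ be the cost of a gadget under some assignment. The following statements hold whatever other jobs are running on registers $1,\ldots,16$.
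\begin{enumerate}
\item[(a)] In $\Sum$, the sums of the offsets in $J$ and in $J'$ differ by at most $\omega/2$.
\item[(b)] In $\Half$, we have $2y\geqslant\min J-\omega$.
\item[(c)] In $\Equal$, any two of $a,a',b,b'$ differ by at most $5\omega$.
\item[(d)] In $\Pay$, we have $\omega\geqslant a$.
\end{enumerate}
Conversely, if the conclusion of (a), (b) or (c) holds with $0$ in place of $\omega$, then the internal offsets can be chosen so that the gadget is clean. For $a\in[0,1]$, the internal offsets of $\Pay(a)$ can be chosen so that it has a realizable profile of variation $a$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the residual of the first test. For the converse statements we choose $z\in[-R,R]$ to be minus the sum of the other running offsets, so that $\sigma=0$.

The second test of $\Sum$ has residual $\sigma+2\sum_{b\in J'}b-2\sum_{a\in J}a$. The instruction $\tend(J)$ in $\Half$ has residual $\sigma+2y-\min J$. With~\eqref{eq:pair}, this proves (a), (b) and their converses.

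In $\Equal$, put $\sigma'=\sigma+2y$. The four residuals between the tests are
\[
\sigma'+b,\qquad \sigma'+2b-a,\qquad \sigma'+2b-2a+b',\qquad \sigma'+2b-2a+2b'-a'.
\]
Let $\alpha_1=a-b$, $\alpha_2=b'-a$ and $\alpha_3=a'-b'$. Applying~\eqref{eq:pair} to these residuals, and to the two tests, gives
\[
\alpha_1,\alpha_2,\alpha_3\leqslant\omega,\qquad
\alpha_1-\alpha_2+\alpha_3\leqslant\omega,\qquad
|\alpha_1+\alpha_3|\leqslant\omega/2.
\]
Hence $|\alpha_i|\leqslant3\omega/2$ for $i=1,2,3$, which proves (c). If $a=a'=b=b'$, then $\sigma=0$ and $y=-a/2$ make all residuals zero.

In $\Pay$, a profile is at most $\sigma$ at the end of the test, then at least $\sigma+b$, and then at most $\sigma+2b-a$. Its variation is at least $b+(a-b)=a$. For the converse take $\sigma=0$ and $b=a/2$, and let the profile be $a/2$ at $\ts(b)$ and $0$ elsewhere.
\end{proof}

\subsection{Piecewise linear costs}\label{subsec:kernels}

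Let $Q=[-1,1]^4$. A \emph{kernel} is a nonnegative function on $Q\times Q$ that is given as a minimum of maxima of affine functions with rational coefficients. By the distributive laws, any nonnegative function built from such affine functions by sums, rational multiples, minima and maxima can be effectively written in this form.

A schedule is free to violate the relations that the gadgets are meant to impose. To make this unprofitable, we scale down the result of a computation before paying for it.

\begin{lemma}\label{lem:kernel}
Let $f$ be a kernel with integer coefficients. For every integer $K$ above a bound polynomial in the encoding length of $f$, one can construct, in time polynomial in $K$ and this length, a program with the following properties. Exactly the registers $1,\ldots,8$ are busy at its beginning and at its end, and:
\begin{enumerate}
\item[(a)] Every assignment has cost at least $2^{-K}f(w)$, where $w_i$ is the offset of any one of the jobs that occupy register $i$ during the program $(i=1,\ldots,8)$.
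\item[(b)] For every $w\in Q\times Q$ there is an assignment that gives offset $w_i$ to all jobs on register $i$ $(i=1,\ldots,8)$ and has a realizable profile of variation $2^{-K}f(w)$. If $w$ is rational, this assignment is rational and computable.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{formula} is built from the leaves $0$, $\pm1$, $\pm w_i$ by halving and by the binary operations $+$, $\min$ and $\max$. Any formula $\psi$ satisfies $|\psi|\leqslant2^{\depth(\psi)}$ on $Q\times Q$.

Write each affine function in $f$ as $\ell=\sum_{i=0}^B2^i\ell_i$, with a common $B$ and with the coefficients of $\ell_i$ in $\{0,\pm1\}$. Starting from $0$, add the terms of $\ell_0$ one at a time, halve, add the terms of $\ell_1$, halve, and so on. The result is $2^{-B-1}\ell$. Taking the maxima and the minimum one argument at a time gives a formula $\phi=2^{-B-1}f$ of polynomial size. When it is evaluated from left to right, at most three intermediate results are waiting whenever a leaf is reached.

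\emph{Construction.} For a subformula $\psi$ and an integer $n>\depth(\psi)$, we define a program $\Pi(\psi,n)$ that leaves one additional job $y$ running.
\begin{itemize}
\item For a constant leaf, loosely start a job whose range is that constant. Then apply $\Half$ $n$ times in succession.
\item For a leaf $\pm w_i$, let $a$ be the current job on register $i$. Apply the two \emph{reading gadgets} $\Sum(\varnothing;\{c,\bar c\})$ and $\Equal(a,c;b,b')$. Since $b'$ starts after $a$ ends, we can put $b'$ on register $i$. Keep $b$ for the leaf $w_i$ and $\bar c$ for the leaf $-w_i$, and loosely end the other one. Then apply $\Half$ $n$ times in succession, beginning with the job that was kept.
\item For $\psi=\psi_1/2$, apply $\Half$ to the result of $\Pi(\psi_1,n)$.
\item For a binary operation, run $\Pi(\psi_1,n-1)$ and $\Pi(\psi_2,n-1)$, with results $y_1$ and $y_2$. Continue with
\begin{align*}
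&\Sum(\{y_1,y_2\};b)\ \ \Half(b;y)&&\text{for a sum,}\\
&\Half(\{y_1,y_2\};y)&&\text{for a minimum,}\\
&\Equal(y_1,y_2;b,b')\ \ \lend(b')\ \ \Half(b;y)&&\text{for a maximum.}
\end{align*}
\end{itemize}
For $K\geqslant\depth(\phi)+B+5$, the complete program is $\Pi(\phi,K-B-4)$, followed by three more $\Half$ gadgets and by $\Pay$. Registers $1,\ldots,8$ are used only for the variables. At most five other jobs are running between gadgets, and a gadget needs at most three further registers besides register $17$. So registers $9,\ldots,16$ suffice. The length is at most a constant times $K$ times the size of $\phi$.

\emph{Proof of (b).} By induction and Lemma~\ref{lem:gadgets}, for every $y\in[2^{-n}\psi(w),1]$ the program $\Pi(\psi,n)$ has a clean assignment with result $y$ that keeps the variables at $w$. For a sum or a minimum we take $y_i=2^{1-n}\psi_i(w)$, and for a maximum we give both $y_1$ and $y_2$ the larger of these two values. The values lie in $[-1/2,1/2]$, so all ranges are respected. The final $\Half$ gadget allows every $y$ in the stated interval. In the complete program we can therefore pass exactly $2^{-(K-B-4)-3}\phi(w)=2^{-K}f(w)\in[0,1]$ to $\Pay$, with all earlier gadgets clean.

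\emph{Proof of (a).} Let $\Omega_0$ be the sum of the costs of all reading gadgets in the complete program. Let $\Omega(\psi)$ be the sum of the costs of the other gadgets in $\Pi(\psi,n)$. Successive jobs on register $i\leqslant 8$ are linked by distinct reading gadgets. By Lemma~\ref{lem:gadgets}(a) and (c) and the triangle inequality, the job kept for a leaf $\pm w_i$ is within $5\Omega_0$ of $\pm w_i$. We claim that the result of $\Pi(\psi,n)$ satisfies
\begin{equation}\label{eq:error}
y\geqslant2^{-n}\psi(w)-5\Omega_0-5\Omega(\psi).
\end{equation}
For leaves and halvings this follows from Lemma~\ref{lem:gadgets}(b). For a binary operation, by induction both $y_i$ are at least $2^{1-n}\psi_i(w)-E$, where $E=5\Omega_0+5\Omega(\psi_1)+5\Omega(\psi_2)$. So half their sum, minimum or maximum is at least $2^{-n}\psi(w)-E$. Each of the remaining gadgets loses at most five times its cost. This proves~\eqref{eq:error}.

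Let $\omega_1,\omega_2,\omega_3$ be the costs of the last three $\Half$ gadgets, and let $\omega_4$ be that of $\Pay$. By~\eqref{eq:error} and Lemma~\ref{lem:gadgets}(b) and (d),
\[
\omega_4\geqslant2^{-K}f(w)-\tfrac58\bigl(\Omega_0+\Omega(\phi)\bigr)-\tfrac12(\omega_1+\omega_2+\omega_3).
\]
The cost of the program is at least $\Omega_0+\Omega(\phi)+\omega_1+\dots+\omega_4$, and hence at least $2^{-K}f(w)$.
\end{proof}

A \emph{state} of an instance is a quadruple of jobs with $d_j-p_j=r_j+2$. Under a schedule, its \emph{value} is the vector in $Q$ with entries $t_j-r_j-1$. For a kernel $f$ and a sequence $\vect x=(x_0,x_1,\ldots)$ in $Q$, put
\[
\bar f(\vect x)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^nf(x_{i-1},x_i),\qquad
\lambda(f)=\inf_{\vect x}\bar f(\vect x).
\]

\begin{theorem}\label{thm:simulation}\leavevmode
\begin{enumerate}
\item[(a)] From kernels $f_1,\ldots,f_n$ one can construct in polynomial time a finite instance on $\net$ with polynomially bounded horizon $T$, together with $n+1$ states and a rational $\beta>0$, with the following property. For all $x_0,\ldots,x_n\in Q$, the maximum of $\val_T$ over the schedules in which the states have these values is
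\[
T-\beta\sum_{i=1}^nf_i(x_{i-1},x_i).
\]
\item[(b)] From a kernel $f$ one can construct in polynomial time a periodic instance on $\net$, together with two states and a rational $\beta>0$, with the following property. For every sequence $\vect x$ in $Q$, the maximum of $\rho$ over the schedules in which the $n$-th recurrences of the states have values $x_{2n}$ and $x_{2n+1}$, for all $n$, is $1-\beta\bar f(\vect x)$. In particular,
\[
\rho^*=1-\beta\lambda(f).
\]
If $\vect x$ is periodic and rational, one can compute a maximizing schedule that is periodic and rational.
\end{enumerate}
\end{theorem}
\begin{proof}
Multiply all kernels by a common denominator $D$ of their coefficients, and apply Lemma~\ref{lem:kernel} with a common $K$. A \emph{round} begins with jobs running on registers $1,\ldots,4$. It loosely starts jobs on registers $5,\ldots,8$, runs the program of Lemma~\ref{lem:kernel}, and loosely ends the jobs on registers $1,\ldots,4$. In the next round the two groups of registers exchange roles. The states are the quadruples of jobs running before and after the rounds.

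A round for $f_i$ that leads from the value $x_{i-1}$ to the value $x_i$ has cost at least $2^{-K}Df_i(x_{i-1},x_i)$. For any prescribed values of the states, the assignments from Lemma~\ref{lem:kernel}(b) agree on their common jobs. Their profiles concatenate to a realizable profile that attains this bound in every round.

For (a), concatenate four loose starts, the $n$ rounds, and four loose ends. Lemma~\ref{lem:instance} gives the claim with $\beta=2^{-K-1}D$. For (b), let one period consist of two rounds. The periodic form of Lemma~\ref{lem:instance} gives the claim with $\beta=2^{-K}D/P$.
\end{proof}

\section{Properties of optimal solutions}\label{sec:properties}

We now choose kernels. Coordinates of $Q$ that are not mentioned play no role, and $\|\cdot\|$ is the maximum norm.

\subsection{Candidate start times}

\begin{theorem}\label{thm:finite}
For finite instances on $\net$ with $T$ given in unary, it is NP-hard to decide whether $\varphi^*=T$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm, given such an instance and a job $j$, always outputs a list of rational numbers that contains the start time of $j$ in some optimal schedule.
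\end{theorem}
\begin{proof}
Take an instance of \textsc{Subset Sum}, with positive integers $c_1,\ldots,c_n$ of sum $C$ and a target $c_0\in[0,C]$, all written in binary. Denote the first two coordinates of a point of $Q$ by $(y,z)$, and let
\[
f_i\bigl((y,z),(y',z')\bigr)=\min_{\varepsilon\in\{0,1\}}\max\left\{\left|y'-y-\frac{\varepsilon c_i}{C}\right|,\ \left|z'-\frac{z+\varepsilon}{2}\right|\right\}.
\]
For $i=1$ include also $|y|$ and $|z|$ in the maximum, and for $i=n$ include $|y'-c_0/C|$. A sequence has total cost zero exactly if, for some $\varepsilon\in\{0,1\}^n$ with $\sum_i\varepsilon_ic_i=c_0$, it satisfies
\[
y_i=\sum_{l\leqslant i}\varepsilon_lc_l/C,\qquad z_i=\sum_{l\leqslant i}\varepsilon_l2^{l-i-1}\qquad(i=0,\ldots,n).
\]
By Theorem~\ref{thm:simulation}(a), $\varphi^*=T$ if and only if such an $\varepsilon$ exists. In that case, in every optimal schedule the binary digits of $z_n$ spell out a solution. Given a list of candidates for the job with offset $z_n$, we can decode and check each of them, and so decide \textsc{Subset Sum}.
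\end{proof}

\subsection{An instance that needs the continuum}

We use two results on $\log_32$. It is transcendental by the Gelfond--Schneider theorem. Moreover, by the lower bounds for linear forms in logarithms~\cite[Theorem~3.1]{Baker}, there is a constant $\mu>0$ such that
\begin{equation}\label{eq:baker}
\operatorname{dist}(n\log_32,\ints)\geqslant n^{-\mu}\qquad\text{for all integers }n\geqslant2.
\end{equation}
Our kernel is based on a variant of the map, with multipliers $2$ and $2/3$, that underlies Kari's aperiodic tile set~\cite{Kari96}.

\begin{theorem}\label{thm:transcendental}
There are a periodic instance on $\net$, a job $j$ with $r_j<d_j-p_j$, and constants $c,c'>0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] The value $\rho^*$ is attained, and it is transcendental.
\item[(b)] In every optimal schedule, the numbers $t_{j,n}-nP$ are dense in $[r_j,d_j-p_j]$, where $t_{j,n}$ is the start time of the $n$-th recurrence of $j$.
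\item[(c)] For all $k\geqslant1$, we have $c/k\leqslant\rho^*-\rho_k\leqslant c'/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $m>5(\mu+1)$, and let $m'=\lfloor m\log_32\rfloor$, $\kappa=2^m/3^{m'}\in(1,3)$ and $\theta=\log_3\kappa$. Then $\theta$ is transcendental. For a point of $Q$ with first coordinate $y$, put $\xi=(y+2)/3\in[1/3,1]$. Apply Theorem~\ref{thm:simulation}(b) to
\[
f(\xi,\xi')=\min_{\varepsilon\in\{0,1\}}\bigl(\varepsilon+10\,|\xi'-3^{-\varepsilon}\kappa\xi|\bigr).
\]
For a sequence $(\xi_i)$, let $\varepsilon_i$ be the smallest minimizer in $f(\xi_{i-1},\xi_i)$, and let $\eta_i=|\xi_i-3^{-\varepsilon_i}\kappa\xi_{i-1}|$. Both numbers in this difference are at least $1/9$, so
\begin{equation}\label{eq:rotation}
\bigl|\log_3\xi_i-\log_3\xi_{i-1}-\theta+\varepsilon_i\bigr|\leqslant9\eta_i.
\end{equation}
Summing over $i$ gives
\begin{equation}\label{eq:excess}
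\sum_{i=1}^nf(\xi_{i-1},\xi_i)\geqslant n\theta-1+\sum_{i=1}^n\eta_i.
\end{equation}
On the other hand, for every $\xi\in[1/3,1]$ one of $\kappa\xi$ and $\kappa\xi/3$ lies in $[1/3,1]$. A sequence that always makes such a step divides by $3$ at most $n\theta+1$ times in $n$ steps, and so has cost at most $n\theta+1$. Hence $\lambda(f)=\theta$ is attained and $\rho^*=1-\beta\theta$. This proves (a).

Let $j$ be the job whose recurrences determine $\xi_0,\xi_2,\xi_4,\ldots$, and suppose its start times are not dense in the sense of (b). Then the points $\log_3\xi_{2i}$ avoid an open arc $I$ of the circle $\reals/\ints$. As $2\theta$ is irrational, there is an $n_0$ such that every orbit of the rotation by $2\theta$ meets the middle third of $I$ within $n_0$ steps. By~\eqref{eq:rotation}, the sum of the $\eta_i$ over the $2n_0$ steps following any even index is at least $|I|/27$. By~\eqref{eq:excess} the mean cost exceeds $\theta$, so the schedule is not optimal. This proves (b).

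The upper bound in (c) is Proposition~\ref{prop:grid}(a). If all start times lie in $\frac1k\ints$, then the $\xi_i$ lie in the finite set $[1/3,1]\cap\frac1{3k}\ints$. The first $n$ steps split into simple cycles and at most $2k$ further steps. By Lemma~\ref{lem:cycles} in the appendix, the average of the $\eta_i$ on each cycle is at least $c_1/k$, for a constant $c_1>0$. Now~\eqref{eq:excess} gives $\rho_k\leqslant1-\beta(\theta+c_1/k)$.
\end{proof}

Thus no finite set of candidate start times per period is exact for this instance, even if irrational times are allowed, and no periodic schedule is optimal. Also, no finite mixed integer linear program with rational data has optimal value $\rho^*$. So neither an upper nor a lower bound obtained from such a model can be tight.

\subsection{Undecidability}

We use two undecidable problems. The first is the halting problem for two-counter machines started with empty counters~\cite{Minsky}. In the second we are given disjoint closed unit squares $Q_1,\ldots,Q_n\subseteq\reals^2$ with integer corners, and rational affine maps $\Phi_1,\ldots,\Phi_n$ of the plane. The question is whether the partial map that equals $\Phi_i$ on $Q_i$ has an \emph{immortal} point, that is, a point to which it can be applied forever. Kari~\cite{Kari07} deduced the undecidability of this problem from a theorem of Hooper; see also~\cite{AK}.

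\begin{theorem}\label{thm:undecidable}
For periodic instances on $\net$ the following statements hold.
\begin{enumerate}
\item[(a)] It is undecidable whether $\rho^*=1$.
\item[(b)] It is undecidable, given an instance and $k$, whether $\rho_k=\rho^*$. This remains true for instances that are promised to have a periodic optimal schedule with rational start times.
\item[(c)] For the instances with this promise, the least $k$ with $\rho_k=\rho^*$ is not bounded by any computable function of the instance.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), rescale the plane so that all the squares lie in $[-1,1]^2$, and take
\[
f(x,x')=\min_i\max\bigl\{\operatorname{dist}(x,Q_i),\ \|x'-\Phi_i(x)\|\bigr\},
\]
with distances in the maximum norm. An immortal point gives $\lambda(f)=0$. Conversely, suppose $\lambda(f)=0$. For every $l$ the minimum total cost of $l$ steps is then zero, since it is at most $l\lambda(f)$. So the sets of points from which $l$ steps of cost zero are possible are nonempty. They are compact and nested, and a common point is immortal. Now apply Theorem~\ref{thm:simulation}(b).

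For (b) and (c), take a two-counter machine with labels $1,\ldots,\nu$. It starts at label $1$, and once it reaches the halting label $\nu$ it stays there. Adapting the usual encoding of counters (see, e.g.,~\cite{HKPV}), we represent label $l$ with counter values $c_1,c_2$ by any positive multiple $(u,z,y_1,y_2)$ of $(1,l,2^{-c_1},2^{-c_2})$. The initial configuration is represented by $\vect 1=(1,1,1,1)$.

A \emph{case} $\pi$ specifies a label $l$ and the set $Z$ of counters that are zero. In case $\pi$, a step of the machine is a linear map $\Phi_\pi(u,z,y_1,y_2)=(u,l'u,\gamma_1y_1,\gamma_2y_2)$ with $\gamma_i\in\{1/2,1,2\}$. Put
\[
D_\pi=|z-lu|+\sum_{i\in Z}|y_i-u|+\sum_{i\notin Z}\max\{0,2y_i-u\}.
\]
At a point representing a configuration, $D_\pi=0$ for the correct case and $D_\pi\geqslant u/2$ for all other cases. At such a point all coordinates of all $\Phi_\pi$ lie in $(0,2\nu u]$. Hence the coordinatewise maximum $\max_\pi(\Phi_\pi-4\nu D_\pi\vect 1)$ performs one step of the machine. This map fixes $0$ and has a computable Lipschitz bound. Multiplying it by a small positive rational gives a map $\Phi\colon Q\to Q$ that still performs one step of the machine and has Lipschitz constant at most $1/2$.

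The function $\chi=\max\{0,z-(\nu-1)u\}$ is $\nu$-Lipschitz, and it is at most $\nu$ on $Q$. We have $\chi(\Phi^i(\vect 1))>0$ exactly if the machine has halted after $i$ steps. Since $\chi(\Phi^i(\vect 1))\leqslant\nu2^{-i}$, the maximum
\[
\zeta=\max_{n\geqslant1}\frac1n\sum_{i=0}^{n-1}\chi(\Phi^i(\vect 1))
\]
exists. It is positive if and only if the machine halts. Consider the kernel
\[
f(x,x')=\nu-\chi(x)+2\nu\min\bigl\{\|x'-\Phi(x)\|,\ \|x'-\vect 1\|\bigr\}.
\]
We claim that $\lambda(f)=\nu-\zeta$. This value is attained by repeating $\vect 1,\Phi(\vect 1),\ldots,\Phi^{n-1}(\vect 1)$ for a maximizing $n$, which is a periodic rational sequence.

For an arbitrary sequence $\vect x$, let $\eta_i$ be the value of the minimum in $f(x_{i-1},x_i)$. Put $\hat x_0=\vect 1$, and put $\hat x_i=\Phi(\hat x_{i-1})$ if the first term attains this minimum and $\hat x_i=\vect 1$ otherwise. Then $\|x_i-\hat x_i\|\leqslant\frac12\|x_{i-1}-\hat x_{i-1}\|+\eta_i$, so
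\[
\sum_{i=0}^{n-1}\|x_i-\hat x_i\|\leqslant4+2\sum_{i=1}^n\eta_i.
\]
The sequence $\hat x_0,\ldots,\hat x_{n-1}$ is a concatenation of initial segments of the orbit of $\vect 1$. Therefore
\[
\sum_{i=1}^nf(x_{i-1},x_i)\geqslant n\nu-\sum_{i=0}^{n-1}\chi(\hat x_i)-4\nu\geqslant n(\nu-\zeta)-4\nu,
\]
which proves the claim.

The instance from Theorem~\ref{thm:simulation}(b) thus has a periodic rational optimal schedule, and $\rho^*=1-\beta\nu+\beta\zeta$. From the zero sequence we can compute a periodic rational schedule with throughput $1-\beta\nu$. Let $k$ be a common denominator of its start times. If $\rho_k\neq\rho^*$, then $\zeta>0$ and the machine halts. If $\rho_k=\rho^*$, then we can compute $\rho^*$ exactly by Proposition~\ref{prop:grid}(b), and so find out whether $\zeta>0$. Deciding whether $\rho_k=\rho^*$ would therefore decide the halting problem, which proves (b). Likewise, a computable bound $k_0$ in (c) would allow us to compute $\rho^*=\max_{k\leqslant k_0}\rho_k$ exactly.
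\end{proof}

Multiplying all times and the storage capacity by $k$ turns $\rho_k$ into $\rho_1$ and leaves $\rho^*$ unchanged. So if the storage capacity is part of the input, it is undecidable whether integer start times are optimal.

\section{Conclusions and future work}

With storage, time discretization remains a convergent approximation method, and for periodic instances the worst-case order of convergence is exactly $1/k$. It cannot in general be made exact: finding the right time points is NP-hard for a finite horizon, and for recurring jobs finitely many points per period need not suffice. Our instances are artificial and their factors $\beta$ are very small, so the results are consistent with the small gaps observed in~\cite{BKK}.

Two questions remain. First, we have not optimized the number of arcs, and it would be interesting to know whether the periodic problem is decidable with two or three inbound arcs. Second, Proposition~\ref{prop:equal} and Theorem~\ref{thm:undecidable} show that decidability can depend on divisibility relations between the capacities. A classification of the capacities for which some fixed grid is always exact would identify the networks on which time indexed models lose nothing.

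\appendix
\section{Cycles on a grid}\label{app:cycles}

We use the notation from the proof of Theorem~\ref{thm:transcendental}. The idea is that a cycle with small errors must be long by~\eqref{eq:baker}, while divisibility by powers of $2$ leaves only few points that it can visit.

\begin{lemma}\label{lem:cycles}
There is a constant $c_1>0$ with the following property. If $k\geqslant1$, the points $\xi_1,\ldots,\xi_q\in[1/3,1]\cap\frac1{3k}\ints$ are distinct, and $\xi_0=\xi_q$, then $\sum_{i=1}^q\eta_i\geqslant c_1q/k$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:rotation} around the cycle and using~\eqref{eq:baker} gives
\begin{equation}\label{eq:cycle}
9\sum_{i=1}^q\eta_i\geqslant\operatorname{dist}(q\theta,\ints)\geqslant(mq)^{-\mu}.
\end{equation}
As $q\leqslant2k+1$, this settles any finite set of values of $k$, and we may assume that $k$ is large.

Write $\xi_i=n_i/(3k)$ with $n_i\in\{k,\ldots,3k\}$, take indices modulo $q$, and define the integers
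\[
\Delta_i=3^{m'+\varepsilon_i}n_i-2^mn_{i-1}.
\]
Then $\eta_i=|\Delta_i|/(3^{m'+\varepsilon_i+1}k)$, so it suffices to show that $\sum_i|\Delta_i|>q$. Suppose instead that $\sum_i|\Delta_i|\leqslant q$. Then $\sum_i\eta_i\leqslant q/(3k)$, and~\eqref{eq:cycle} gives
\begin{equation}\label{eq:long}
k\leqslant3m^\mu q^{\mu+1}.
\end{equation}

Let $l=\lceil\log_2(3k)/m\rceil$, and call an index $i$ \emph{good} if $|\Delta_{i-l+1}|+\dots+|\Delta_i|\leqslant2l$. The average of these sums over $i$ is at most $l$, so at least $q/2$ indices are good.

Since powers of $3$ are odd, the pair $(\varepsilon_i,\Delta_i)$ and the residue of $n_{i-1}$ modulo $2^{mh}$ determine the residue of $n_i$ modulo $2^{m(h+1)}$, for every $h\geqslant0$. So the $l$ pairs with indices $i-l+1,\ldots,i$ determine $n_i$ modulo $2^{ml}\geqslant3k$, and hence they determine $n_i$. For a good index there are at most $2^l$ choices for the $\varepsilon$'s, at most $2^l$ for the signs of the $\Delta$'s, and at most $\binom{3l}{l}\leqslant2^{3l}$ for their absolute values. The $n_i$ are distinct, so
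\[
q\leqslant2^{5l+1}\leqslant64\,(3k)^{5/m}.
\]
Since $5(\mu+1)<m$, this contradicts~\eqref{eq:long} for large $k$.
\end{proof}

\end{document}
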